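# Learning Independent Random Utility Models from Near-Linear Choice Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random utility model, every item draws a random utility and the user picks the best item on the menu. Efficient learning guarantees usually require a parametric model, or one noise distribution shared by all items. We remove both requirements and assume only that the $n$ utilities are independent. We give an adaptive algorithm that observes $C_\varepsilon\, n\,\mathrm{polylog}\,n$ choices and then predicts the choice distribution of *every* menu within $\ell_1$ error $\varepsilon$, where $C_\varepsilon=\exp(\varepsilon^{-O(1)})$. In particular, it recovers an approximate top-$K$ set for every menu and every $K$. For fixed $\varepsilon$ it runs in polynomial time, and its sample complexity is optimal up to logarithmic factors. We also prove that a factor $\exp(\varepsilon^{-\Omega(1)})$ is unavoidable, that menus of size $\Omega(\sqrt n)$ are necessary, and that passive learners need $2^{\Omega(\sqrt n)}$ choices.

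## 1 Introduction

Discrete choice data records which item a user picked from a menu. A central use of such data is to predict which items will be popular, including on menus that have never been offered. Random utility models (RUMs) are the standard framework for this task.

Nguyen [2022] proved that counting wins is an optimal method for top-$K$ recovery under a broad class of RUMs with independent and identically distributed noise (IID-RUMs). That paper closes by asking for efficient methods when the noise is non-identical or dependent. We resolve the non-identical case, with no assumption on the individual distributions.

**Our motivation:** Non-identical noise changes what has to be learned. Suppose that item 1 is the best of all items with probability $0.4$ and the worst otherwise, and that the other items are identically distributed. Item 1 is then the least popular item of every pair containing it, and the most popular item of every larger menu containing it. No single ranking describes such a model, so the natural goal is to learn the choice distributions of all menus.

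This goal can be met with $\Theta(n\log n)$ choices under the Multinomial Logit (MNL) model. For arbitrary independent utilities, the best published guarantee we know of is the one for unrestricted RUMs, which is exponential in $\sqrt n$.

**Our contributions:**

- In Sections 3 and 4, we show that every independent RUM can be learned on all menus from $C_\varepsilon\, n\log^7(n/\delta)$ adaptively chosen queries, with failure probability $\delta$ (Theorem 4.5). At any fixed accuracy, the whole nonparametric class therefore needs no more data than MNL, up to logarithmic factors.
- In Section 5, we show that no learner has sample complexity $\mathrm{poly}(n,1/\varepsilon)$. Every bound of the form $C(\varepsilon)\,n^{O(1)}$ must have $C(\varepsilon)\ge\exp(\varepsilon^{-\Omega(1)})$.
- In Section 6, we show that large menus and adaptivity are both necessary, even for top-1 recovery with a constant gap. Adaptivity reduces the sample complexity from $2^{\Omega(\sqrt n)}$ to nearly linear.

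### 1.1 Related works

Shah and Wainwright [2018] analysed Borda count for pairwise comparisons, and Nguyen [2022] extended the analysis to choice data. Saha and Gopalan [2020] study best-item identification from adaptively chosen menus. Alovisetti et al. [2026] study ranking under an unknown log-concave noise distribution. The last three works assume identically distributed noise and aim to recover an order or its top items.

Two papers are closest to ours. Chierichetti et al. [2026] study our learning problem for MNL models. They prove that $\Theta(n\log n/\varepsilon^2)$ adaptive queries are necessary and sufficient, and that $\tilde\Theta(n^2)$ non-adaptive queries are necessary and sufficient at constant accuracy. Chierichetti et al. [2024] study unrestricted RUMs. They show that menus of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choice probabilities to constant accuracy, and their learner makes exponentially many queries. In a different direction, Cherapanamjeri et al. [2026] learn correlated probit models, which are dependent but parametric.

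We use several known ideas. Our refinement step uses random pivots, as in quicksort [Hoare, 1962]. Lemma A.1 is a form of lossy population recovery, and its complex-analytic proof follows the approach of Moitra and Saks [2013] and Polyanskiy et al. [2017]. Section 6 uses the polynomial approximation argument of Linial and Nisan [1990] and Nisan and Szegedy [1994]. Its menu-size bound shows that the $\sqrt n$ barrier of Chierichetti et al. [2024] already holds for independent utilities.

## 2 Notations and problem formulation

There are $n\ge2$ items with independent utilities $X_1,\dots,X_n$, whose distributions are arbitrary and unknown. We call $T_i=-X_i$ the *arrival time* of item $i$, so the first item of a menu to arrive is chosen.

We assume that the distribution function $F_i$ of $T_i$ is continuous. This loses no generality if ties are broken uniformly at random: open an interval of time at each atom and spread the mass of that atom uniformly over it. Time ranges over $[-\infty,\infty]$, and $F(t)=(F_i(t))_{i\in[n]}$.

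For a set $A$ and a vector $x$, write
$$\|x\|_A=\sum_{i\in A}|x_i|,\qquad G_A(x)=\prod_{i\in A}(1-x_i).$$
Let $N_A(t)$ be the number of items of $A$ that have arrived by time $t$, and let $H_A(t)=\|F(t)\|_A$ be its mean. The *predecessor set* of $i$ is $P_i=\{j:T_j<T_i\}$. The choice probabilities are
$$\rho(i|S)=\mathbb P(P_i\cap S=\emptyset)=\int G_{S\setminus i}(F(t))\,dF_i(t),\qquad i\in S.$$

A *query* offers a menu $S$ and returns one fresh sample from $\rho(\cdot|S)$. An algorithm *$(\varepsilon,\delta)$-learns* the model if, with probability at least $1-\delta$, it outputs a predictor $\hat\rho$ with
$$\max_{S\neq\emptyset}\ \|\hat\rho(\cdot|S)-\rho(\cdot|S)\|_1\le\varepsilon .$$

Throughout, $\varepsilon,\delta\le1/2$ and $\ell=\log(n/\delta)$. The symbol $C_\varepsilon$ denotes a quantity bounded by $\exp(\varepsilon^{-c})$ for an absolute constant $c$, and its value may change from line to line. Constants in $O(\cdot)$ are absolute.

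For the upper bound it suffices to achieve error $O(\varepsilon)$ when $1/\varepsilon$ is a sufficiently large integer. We fix
$$\alpha=\varepsilon^7,\qquad \eta=1000\alpha,\qquad M=\alpha^{-5},\qquad b=\alpha^{-7}.$$

## 3 The cut-and-tabulate algorithm

Arrival times are never observed, so we use sets of items as clocks.

**Definition 1.** A *cut* is a pair $c=(R,r)$, consisting of a *ruler* $R\subseteq[n]$ and a *level* $r$ with $\alpha^{-3}\le r\le\varepsilon^{-O(1)}$. Its *zone* is the time interval $[c^-,c^+]$, where
$$c^-=\sup\{t:H_R(t)\le(1-\alpha)r\},\qquad c^+=\inf\{t:H_R(t)\ge(1+\alpha)r\},$$
and $\inf\emptyset=\infty$. Its indicator is $\chi_c(P)=\mathbf 1[\,|P\cap R|\le r\,]$.

With high probability, $\chi_c(P_i)$ equals 1 if $i$ arrives before the zone and 0 if $i$ arrives after it. The algorithm knows $R$ and $r$, but it does not know the zone.

We add two trivial cuts with empty rulers. The cut $\bot$ has zone $\{-\infty\}$ and $\chi_\bot=0$. The cut $\top$ has zone $\{\infty\}$ and $\chi_\top=1$. We write $c<d$ if $c^+\le d^-$. For consecutive cuts $c<d$ in a list, the interval $[c^+,d^-]$ is their *gap*.

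> **Algorithm 1: cut-and-tabulate**
>
> 1. **Refine.** Build cuts $\bot=c_0<\dots<c_m=\top$ such that $F$ changes little across every zone and gap (Lemma 4.3). Let $R_p$ be the ruler of $c_p$.
> 2. **Locate.** Compute an approximation $V^p=V(c_p)$ of $F$ at each cut (Lemma 4.2). Set $c_p=\bot$ and $V^p=\mathbf 0$ for $p\le0$. Set $c_p=\top$ and $V^p=\mathbf 1$ for $p\ge m$.
> 3. **Tabulate.** For $p=1,\dots,m$, apply Lemma 4.4 to
> $$A_p=R_{p-1}\cup R_p\cup\{i:V_i^{p+1}>(1+20\eta)V_i^{p-2}\}.$$
> 4. **Predict.** Given a menu $S$, combine the tables and the vectors $V^p$ by formulas (7) and (8) of Appendix A.6. This step makes no queries.

The set $A_p$ contains the items whose distribution functions change appreciably near the $p$-th gap. It may be large, but the expected number of its items that have arrived by then is bounded in terms of $\varepsilon$ alone. This is what makes its table cheap to learn.

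## 4 Sample complexity bound

This section states the four lemmas behind the algorithm, followed by the main theorem. All proofs are in Appendix A. The procedures succeed with high probability, in the sense specified in Appendix A.1.

### 4.1 Statistics of predecessor sets

Say that a set function $\Psi$ has *weight* $W$ if
$$\Psi(P)=\mathbb E\big[\xi\,\mathbf 1[P\cap Q=\emptyset]\big]$$
for a random pair $(\xi,Q)$ that the learner can sample, with $|\xi|\le W$. Weights add under sums and multiply under products.

**Lemma 4.1.**

(a) *Let $\Psi$ have weight $W$, let $Z\subseteq[n]$ and $q\in(0,1)$, and put $u_i=\mathbb E(1-q)^{|P_i\cap Z|}$. Then $\sum_{i\in Z}qu_i\le1$. One query produces a vector $Y\in[-W,W]^Z$ with at most one nonzero coordinate such that*
$$\mathbb EY_i=q\,\mathbb E\big[\Psi(P_i)(1-q)^{|P_i\cap Z|}\big],\qquad \mathbb EY_i^2\le W^2qu_i .$$

(b) *Let $g:\mathbb N\to[-1,1]$ vanish above $D\ge 1$, and let $\kappa\in(0,1)$. There is a function $\tilde g$ with $\|\tilde g-g\|_\infty\le\kappa$ such that, for every $R$, the function $P\mapsto\tilde g(|P\cap R|)$ has weight $2^{\mathrm{poly}(D,\log(1/\kappa))}$.*

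### 4.2 Locating items and refining cuts

For nonnegative vectors, write
$$x\preceq_{\theta,\beta}y\quad\text{if}\quad\sum_i\big(x_i-(1+\theta)y_i\big)_+\le\beta .$$
This allows a relative error $\theta$ in each coordinate, and an additive error $\beta$ over all coordinates together. An interval $[t,t']$ is *$(\theta,\beta)$-flat* if $F(t')\preceq_{\theta,\beta}F(t)$.

**Lemma 4.2 (Locate).** *Let $A\subseteq[n]$, and let $\bot<c_1<\dots<c_m$ be cuts with $m\le n+1$. With $C_\varepsilon|A|\,\ell^3\log^2(m+1)$ queries, one can compute vectors $L(c_p),V(c_p)\in[0,1]^A$ such that, on the coordinates in $A$:*

1. *$F(c_p^-)\le V(c_p)$ and $L(c_p)\le F(c_p^+)$.*
2. *The set $J(c_p)=\{i:V_i(c_p)>(1+\alpha)L_i(c_p)\}$ satisfies $\|V(c_p)\|_{J(c_p)}\le\alpha$.*
3. *Each $V_i(c_p)$ is nondecreasing in $p$ and lies in a fixed set of $\Lambda=O(\alpha^{-1}\log(n/\alpha))$ positive values.*

We put $L(\bot)=V(\bot)=\mathbf 0$. The first two properties give
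$$F(c^-)\le V(c)\preceq_{\alpha,\alpha}F(c^+).\tag{1}$$
The output has $m|A|$ entries, but the query cost grows only polylogarithmically with $m$. We can therefore afford to rerun Locate whenever the list changes, so its additive errors do not accumulate.

**Lemma 4.3 (Refine).** *With $C_\varepsilon n\ell^7$ queries, one can find cuts $\bot=c_0<\dots<c_m=\top$ with $m\le n+1$ such that:*

1. *Every zone is $(50\alpha,4\alpha^{-3})$-flat, and every gap is $(2\eta,M+1)$-flat.*
2. *$H_{R_p}(c_p^+)\le3M$ for all $p$, and $\sum_p|R_p|\le C_\varepsilon n\ell^3$.*

### 4.3 Tabulating the first arrivals

For $i\in A$ and $P\subseteq A\setminus i$, let $\mu_i(P)=\mathbb P(P_i\cap A=P)$.

**Lemma 4.4 (Tabulate).** *For any $A\subseteq[n]$, $C_\varepsilon|A|\ell^3$ queries suffice to compute functions $\hat\mu_i$ with*
$$\sum_{i\in A}\ \sum_{|P|\le b}|\hat\mu_i(P)-\mu_i(P)|=O(\alpha).$$
*Each $\hat\mu_i$ is a linear combination of $C_\varepsilon$ explicit product measures.*

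The proof separates a bounded number of heavy items, which are likely to arrive early, from the remaining light items. Subsets of heavy items are enumerated. The light items serve as a finer clock, which we read by simulating a model in which their arrival probabilities are amplified.

### 4.4 Learning all menus and top-$K$ recovery

**Theorem 4.5.** *Every RUM with independent utilities can be $(\varepsilon,\delta)$-learned with*
$$\exp(\varepsilon^{-O(1)})\cdot n\log^7(n/\delta)$$
*adaptive queries. Learning, and evaluating the predictor on any menu, take $C_\varepsilon\,\mathrm{poly}(n,\log(1/\delta))$ arithmetic operations.*

**Corollary 4.6.** *On the success event of Theorem 4.5, the following hold for every menu $S$ and every $K<|S|$. The $K$ items with the largest values of $\hat\rho(\cdot|S)$ have total choice probability within $\varepsilon$ of the maximum possible. They are exactly the top $K$ items of $S$ whenever the $K$-th and $(K+1)$-th largest choice probabilities differ by more than $\varepsilon$.*

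The same predictor estimates the expected revenue of every assortment within $\varepsilon$, for any item revenues in $[0,1]$.

## 5 Information-theoretic lower bound

MNL models are independent RUMs, and learning them requires $\Omega(n\log n)$ queries at sufficiently small constant $\varepsilon$ and $\delta$ [Chierichetti et al., 2026]. The dependence on $n$ in Theorem 4.5 is therefore optimal up to logarithmic factors. The next result addresses the dependence on $\varepsilon$.

**Theorem 5.1.** *For every integer $k\ge2$ there is $c_k>0$ such that, for all large $n$, any adaptive algorithm that $(\varepsilon,1/3)$-learns independent RUMs with $\varepsilon=(\log n)^{-k-1}$ needs at least $c_k(n/\log n)^k$ queries.*

Since $k$ is arbitrary, no bound $\mathrm{poly}(n,1/\varepsilon)$ is possible. If $C(\varepsilon)n^{k-1}$ queries always suffice, taking $n=\lfloor\exp(\varepsilon^{-1/(k+1)})\rfloor$ gives $C(\varepsilon)\ge\exp(\Omega(\varepsilon^{-1/(k+1)}))$.

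The construction is a continuous analogue of a hidden sparse parity. We add oscillations to the distributions of $k$ hidden items. These have a noticeable effect only when all $k$ items appear together in a small menu.

## 6 The role of the menu size and of adaptivity

Call a learner *passive* if its menus are drawn, from any joint distribution, before any choices are observed. This includes the sampling model of Nguyen [2022].

**Theorem 6.1.** *There is $c>0$ such that the following holds for all large $n$. Consider a learner that outputs a guess for the most popular item of each menu, and that either*

1. *uses only menus of size at most $c\sqrt n$, with any number of adaptive queries; or*
2. *is passive and makes at most $2^{c\sqrt n}$ queries, with menus of any size.*

*Then there are an independent RUM and a menu on which the guess is wrong with probability at least $0.49$, although the largest choice probability on that menu exceeds all others by at least $1/4$.*

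Thus no method that uses polynomially many passive observations can provide the guarantee of Corollary 4.6.

## 7 Conclusion

At any fixed accuracy, independence of the utilities is enough to learn all choice probabilities from nearly linear data, provided that the learner chooses its menus adaptively.

Several questions remain. We have not optimized the power of the logarithm or the very large exponent in $C_\varepsilon$, and the algorithm is not practical as stated. Its output is a predictor that need not itself be a RUM. Finally, our upper bound does not cover dependent noise.

## A Proofs

### A.1 Preliminaries

Every estimate uses fresh queries. "With high probability" means that, conditionally on earlier steps succeeding, the failure probability is at most $(\delta/n)^C/C_\varepsilon$ for suitably large constants. There are at most $C_\varepsilon(n/\delta)^{O(1)}$ such events, so all succeed together with probability at least $1-\delta$. The algorithm aborts if it exceeds its budget.

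We use four elementary facts.

**(P1)** If $x\preceq_{\theta,\beta}y$, then $\|x\|_A\le(1+\theta)\|y\|_A+\beta$ for every $A$. If also $y\preceq_{\theta',\beta'}z$, then $x\preceq_{\theta+\theta'+\theta\theta',\ \beta+(1+\theta)\beta'}z$.

**(P2)** If $x,y\in[0,1]^S$ and $x\preceq_{\theta,\beta}y$, then $G_S(x)\ge G_S(y)-\theta-\beta$.

Indeed, $s\mapsto1-G_S(sx)$ is concave on $[0,1]$ and vanishes at 0, so $G_S(x)\ge G_S(x/(1+\theta))-\theta$. The claim follows because $G_S$ is nonincreasing and 1-Lipschitz in $\ell_1$.

In the next two facts, $N$ is a sum of independent Bernoulli variables.

**(P3)** Let $r\ge\alpha^{-3}$. If $\mathbb EN\le(1-\alpha/2)r$, then $\mathbb P(N>r)\le\alpha^4$. If $\mathbb EN\ge(1+\alpha/2)r$, then $\mathbb P(N\le r)\le\alpha^4$. In both cases the Chernoff bound gives $e^{-\alpha^2r/12}\le\alpha^4$.

**(P4)** For $s\ge1$ and $y\ge 0$, $\ \mathbb P(N\le sy)\le e^y\,\mathbb Ee^{-N/s}\le e^{\,y-\mathbb EN/(2s)}$.

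### A.2 Proof of Lemma 4.1

(a) Draw $(\xi,Q)$. Independently, draw a set $Z'$ containing each item of $Z$ with probability $q$. Offer $Q\cup Z'$; no query is needed if this set has fewer than two items. Put
$$Y_i=\xi\,\mathbf 1[i\in Z'\text{ and }i\text{ is chosen}].$$
The indicator equals 1 exactly when $i\in Z'$ and $P_i$ avoids both $Q$ and $Z'$. Since $i\notin P_i$, this gives both moment formulas. Finally, $qu_i$ is the probability that $i$ is the first arrival of $Z'$, so $\sum_iqu_i\le1$.

(b) Let $L_0,\dots,L_D$ be the Lagrange basis polynomials for the nodes $1,2^{-1},\dots,2^{-D}$. The nodes are at least $2^{-D}$ apart, so the coefficients of each $L_k$ have $\ell_1$ norm at most $2^{D(D+1)}$. With $E=D(D+2)+\lceil\log_2(1/\kappa)\rceil$, set
$$p(x)=\sum_{k=0}^Dg(k)(2^kx)^EL_k(x),\qquad\tilde g(N)=p(2^{-N}).$$
Then $\tilde g(N)=g(N)$ for $N\le D$. For $N>D$ we have $|\tilde g(N)|\le(D+1)2^{D(D+1)-E}\le\kappa$.

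The coefficients of $p$ have $\ell_1$ norm at most $(D+1)2^{DE+D(D+1)}$. Each monomial $2^{-j|P\cap R|}$ has weight 1: let $Q$ contain each item of $R$ independently with probability $1-2^{-j}$. ∎

### A.3 Proof of Lemma 4.2

Put $a=\alpha/20$ and $\Gamma=4/(a\alpha)$. The possible values of $V$ are the $\Lambda$ powers of $1-a$ in $[(1-a)\alpha/(2n),\,1]$. For an index $p$, let
$$\mathcal D(p)=\{2^j\lfloor p/2^j\rfloor:j\ge0\}\setminus\{0\}.$$

**The procedure.** Start with $V\equiv1$ and $L\equiv0$, and process $p=m,m-1,\dots,1$. While the set $Z=J(c_p)$ has mass $\sigma=\|V(c_p)\|_Z>\alpha$, perform the following round. All its queries use Lemma 4.1(a) with this $Z$ and $q=a/\max(1,\sigma)$. Each estimation at value $\lambda$ uses $n_\lambda=\lceil C_\varepsilon\ell/(q\lambda)\rceil$ queries, shared by all items.

1. For $\lambda=1,1-a,(1-a)^2,\dots$ with $\lambda\ge\alpha/(2n)$, estimate the numbers $u_i$, taking $\Psi=1$. Let
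$$E_\lambda=\{i\in Z:V_i(c_p)=\lambda,\ \hat u_i\le2\Gamma\lambda\}.$$
Stop at the first $\lambda$ with $\lambda|E_\lambda|\ge\sigma/(4\Lambda)$.
2. For each $p'\in\mathcal D(p)$ and all $i\in E_\lambda$, estimate
$$w_i=\mathbb E\big[\chi_{c_{p'}}(P_i)(1-q)^{|P_i\cap Z|}\big],$$
replacing $\chi_{c_{p'}}$ by its approximation from Lemma 4.1(b) with $\kappa=\alpha^4$.
3. If $\hat w_i\ge(1-6a)\lambda$, the verdict at $p'$ is *high*: replace $L_i$ by $\max(L_i,\lambda/(1+\alpha))$ at all indices $\ge p'$. Otherwise it is *low*: replace $V_i$ by $\min(V_i,(1-a)\lambda)$ at all indices $\le p'$.

Property 3 is immediate. Property 2 holds when we leave $p$. It persists because $V(c_p)$ no longer changes and $L$ only increases.

**Step 1 stops.** By the multiplicative Chernoff bound, with high probability every item of value $\lambda$ in $Z$ with $u_i\le\Gamma\lambda$ belongs to $E_\lambda$, and every item of $E_\lambda$ has $u_i\le4\Gamma\lambda$.

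Since $\sum_{i\in Z} qu_i\le1$, the items with $u_i>\Gamma V_i(c_p)$ have mass at most $1/(q\Gamma)\le\sigma/4$. The items with $V_i(c_p)<\alpha/(2n)$ have mass at most $\alpha/2\le\sigma/2$. Mass at least $\sigma/4$ remains, so one of the at most $\Lambda$ values satisfies the stopping rule.

**The verdicts are correct.** We prove property 1 by induction over the rounds. Let $c=c_{p'}=(R,r)$ and $i\in E_\lambda$. We claim that
$$(1-2a)F_i(c^-)\le w_i\le F_i(c^+)+a\lambda.\tag{2}$$
Condition on $T_i=t$.

- If $t\le c^-$, then $t\le c_p^-$, so $H_Z(t)\le\sigma$ by induction. By (P3), the conditional expectation defining $w_i$ is at least $1-\alpha^4-q\sigma\ge1-2a$.
- If $t>c^+$, tilt the law of $P_i$ by the factor $(1-q)^{|P_i\cap Z|}$. The result is a product measure containing each $j\ne i$ with probability at least $(1-q)F_j(t)$. Under it, $|P_i\cap R|$ has mean at least $(1-a)((1+\alpha)r-1)\ge(1+\alpha/2)r$. By (P3), all such $t$ together contribute at most $\alpha^4u_i\le4\Gamma\alpha^4\lambda\le a\lambda$.

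This proves (2).

Approximating $\chi_c$ introduces bias at most $\alpha^4u_i\le a\lambda$. The variable $Y_i/q$ is bounded by $C_\varepsilon/q$ and has variance at most $C_\varepsilon\lambda/q$. Bernstein's inequality therefore gives $|\hat w_i-w_i|\le2a\lambda$ with high probability.

A high verdict now implies $F_i(c^+)\ge(1-9a)\lambda\ge\lambda/(1+\alpha)$. A low verdict implies $F_i(c^-)\le\frac{1-4a}{1-2a}\lambda\le(1-a)\lambda$. As the cuts are ordered, both updates preserve property 1.

**Cost.** Since $q\sigma\ge a\alpha$, the stopping rule gives $1/(q\lambda)\le4\Lambda|E_\lambda|/(a\alpha)$. The costs in step 1 form a geometric sum. A round therefore costs at most $C_\varepsilon\ell^2\log(m+1)\,|E_\lambda|$ queries, which we charge equally to the pairs $(i,\lambda)$ with $i\in E_\lambda$.

Each pair is charged $O(\log(m+1))$ times. To see this, note that a high verdict at $p'$ prevents further charges to the pair at indices $\ge p'$. A low verdict prevents them at indices $\le p'$. After a charge at $p$, all later charges therefore occur strictly between two fixed consecutive elements $v<v+2^j$ of $\mathcal D(p)\cup\{0\}$, where $2^j$ divides $v$.

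Suppose the next charge is at $\tilde p\in(v,v+2^j)$. Then $v\in\mathcal D(\tilde p)\cup\{0\}$, and consecutive elements of that set in $[v,\tilde p]$ are at most $2^{j-1}$ apart. So each charge at least halves the remaining interval.

There are at most $|A|\Lambda$ pairs, which gives the stated bound. ∎

### A.4 Proof of Lemma 4.3

Call a cut *sharp* if its zone is $(50\alpha,4\alpha^{-3})$-flat. Both trivial cuts are sharp. Every nontrivial cut constructed below has a finite zone, over which $H_{[n]}$ increases by at least $2\alpha r\ge1$. Every ordered list therefore contains at most $n$ of them. All calls to Locate in this proof use $A=[n]$.

**Sharpening.** Given a triple of cuts $d_1<d_2<d_3$, we find a sharp cut whose zone lies in the *hull* $[d_1^-,d_3^+]$. Run Locate and put
$$B=\{i:V_i(d_3)>(1+40\alpha)V_i(d_1)\}.$$
If $\|V(d_3)\|_B<2\alpha^{-3}$, return $d_2$. It is sharp by (P1), because
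$$F(d_2^+)\le V(d_3)\preceq_{40\alpha,\,2\alpha^{-3}}V(d_1)\preceq_{\alpha,\alpha}F(d_1^+)\le F(d_2^-).$$

Otherwise choose $R\subseteq B$ with $v=\|V(d_3)\|_R\in[2\alpha^{-3},2\alpha^{-3}+1]$. By (1),
$$H_R(d_1^-)\le\frac{v}{1+40\alpha},\qquad H_R(d_3^+)\ge(1-2\alpha)v.$$
The six cuts $(R,(1-5k\alpha)v)$, $k=1,\dots,6$, therefore have disjoint zones inside the hull. They form two triples with disjoint hulls. Choose one uniformly at random and repeat.

At each step, the increase of $H_{[n]}$ over the hull at least halves in expectation. This increase always lies in $[1,n]$. The probability of surviving $j$ steps is thus at most $n2^{-j}$, and $C_\varepsilon\ell$ steps suffice with high probability.

Triples with disjoint hulls in a known order can be sharpened in parallel, using one call to Locate per step for all of them.

**Splitting gaps.** Start with the list $\bot<\top$. Each gap between consecutive cuts $c<d$ carries a set $\mathcal L$ of *live* items, initially $[n]$. We maintain that all cuts in the list are sharp, and that
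$$F_i(d^-)\le(1+2\eta)F_i(c^+)\qquad\text{for }i\notin\mathcal L.\tag{3}$$

In each epoch, run Locate on the current list and process all unfinished gaps in parallel as follows. First remove from $\mathcal L$ every $i\notin J(c)$ with $V_i(d)\le(1+\eta)V_i(c)$. Lemma 4.2 shows that (3) is preserved. Then set
$$B=\{i\in\mathcal L:V_i(d)>(1+\eta)V_i(c)\},\qquad\sigma=\|V(d)\|_B .$$
The other live items lie in $J(c)$, so $\|V(d)\|_{\mathcal L\setminus B}\le2\alpha$. If $\sigma<M$, the gap is $(2\eta,M+1)$-flat by (3), and we declare it finished.

Otherwise partition $B$ into groups $R$ with $v_R=\|V(d)\|_R\in[M,3M]$. We have $4\alpha^{-3}\le\alpha v_R$. Sharpness of $c$ and $d$, together with (1), gives for every group
$$H_R(c^+)\le\frac{1+50\alpha}{1+\eta}v_R+\alpha v_R\le(1-900\alpha)v_R,$$
$$H_R(d^-)\ge\frac{(1-3\alpha)v_R}{1+50\alpha}\ge(1-100\alpha)v_R.$$
Consider the triple with ruler $R$ and levels $(1-505\alpha)v_R$, $(1-500\alpha)v_R$ and $(1-495\alpha)v_R$. Its hull $[x_R,y_R]$ lies in the gap. Moreover, $H_R$ increases by at least $300\alpha v_R$ on each of $[c^+,x_R]$ and $[y_R,d^-]$.

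Choose a group $R$ with probability $v_R/\sigma$, sharpen its triple, and insert the resulting cut. Both new gaps inherit $\mathcal L$, and both satisfy (3).

**Number of epochs.** Give a gap the potential $\Phi=H_{\mathcal L}(d^-)-H_{\mathcal L}(c^+)$. It is at most $n$, and it never increases when live items are removed or when we pass to a child gap. A gap that is being split has $2\le\Phi\le\sigma+2\alpha\le2\sigma$.

With probability at least $1/2$, the chosen group $R$ satisfies both
$$\sum_{R':\,y_{R'}\ge y_R}v_{R'}\ge\frac\sigma4\qquad\text{and}\qquad\sum_{R':\,x_{R'}\le x_R}v_{R'}\ge\frac\sigma4,$$
since each inequality fails with probability at most $1/4$. The left child ends by time $y_R$, and the right child starts no earlier than $x_R$. On this event both children therefore have potential at most $\Phi-75\alpha\sigma\le(1-30\alpha)\Phi$.

Fix times $t_k$ with $H_{[n]}(t_k)=k$ for $k=1,\dots,n-1$. Every gap that is split contains some $t_k$ in its interior. For each $k$, follow the gap containing $t_k$ through the epochs. By a Chernoff bound and a union bound over $k$, no gap is split after $C_\varepsilon\ell$ epochs, with high probability.

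**Cost and ruler sizes.** There are $C_\varepsilon\ell^2$ calls to Locate, each costing $C_\varepsilon n\ell^5$ queries. Every level satisfies $(1+\alpha)r\le3M$.

The rulers created after one call consist of items whose values $V_i$ increase across non-overlapping parts of the list. By property 3 of Lemma 4.2, their total size is at most $n\Lambda$. Summing over the calls gives $\sum_p|R_p|\le C_\varepsilon n\ell^3$. ∎

### A.5 Proof of Lemma 4.4

We first show how to simulate amplified arrival probabilities.

**Lemma A.1.** *For integers $s,D\ge1$ and $k\ge0$, there is an explicit function $g_k$ supported on $\{0,\dots,D\}$, with $|g_k|\le(D+1)4^D$, that has the following property. If $N$ and $\tilde N$ are sums of independent Bernoulli variables with means $x_j\le1/s$ and $sx_j$ respectively, then*
$$|\mathbb Eg_k(N)-\mathbb P(\tilde N=k)|\le3s\,2^ke^{-D/(3s)}.$$

*Proof.* Put $z_0=1-1/s$ and use the disc automorphism $w=(z-z_0)/(1-z_0z)$. Then
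$$\mathbb Ez^{\tilde N}=\mathbb Ev^N,\qquad\text{where}\quad v=s(z-z_0)=\frac{(1+z_0)w}{1+z_0w}.$$
This function is bounded by 1 on the unit disc. Its expansion $\sum_ja_jw^j$ therefore has $|a_j|\le1$. Writing $[w^j]$ for coefficient extraction, we also have $a_j=\mathbb E\big([w^j]v^N\big)$.

The coefficient $[w^j]v^N$ vanishes for $N>j$. Otherwise its absolute value is at most $4^j$, because $|v|\le2$ on $|w|=1/2$. On $|z|=1/2$ we have $|w|\le\frac{1/2+z_0}{1+z_0/2}\le1-\frac1{3s}$, and on $|z|=1$ we have $|w|=1$. Cauchy's estimate gives
$$|[z^k]w^j|\le\min\Big\{1,\ 2^k\big(1-\tfrac1{3s}\big)^j\Big\}.$$
Define $g_k(N)=\sum_{j\le D}\big([w^j]v^N\big)\big([z^k]w^j\big)$. Since $\mathbb P(\tilde N=k)=\sum_ja_j[z^k]w^j$, the error is the tail of this series over $j>D$. ∎

Now fix $A$, and set
$$b_1=b^2/\alpha,\qquad b_2=8b_1,\qquad s=b_2^3/\alpha^2,\qquad D=s^4,\qquad r=40s^4 .$$

**Heavy and light items.** Run Locate on $A$ with the single cut $c=(A,r)$, and put $\tau=c^-$, which may be infinite. By (1), $\|V(c)\|_A\le2r$. The set of heavy items $A^{\rm h}=\{i:V_i(c)>1/s\}$ therefore has size at most $2rs$. Every light item $j\in A^{\rm l}=A\setminus A^{\rm h}$ has $F_j(\tau)\le1/s$.

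For the analysis, give each light item $j$ an independent *virtual* arrival time with distribution function $\min(1,sF_j)$. Let $\tilde N(t)$ count the virtual arrivals by time $t$, and let $\tilde N_i(t)$ be the same count with $i$ excluded. For $i\in A$, $B\subseteq A^{\rm h}\setminus i$ with $|B|\le s$, and $0\le k\le sb_1$, define
$$\varphi(i,B,k)=\mathbb P\big(T_i\le\tau,\ P_i\cap A^{\rm h}=B,\ \tilde N_i(T_i)=k\big).$$

**Estimating $\varphi$.** Let
$$\varphi'(i,B,k)=\mathbb E\big[\mathbf 1[P_i\cap A^{\rm h}=B]\,g_k(|P_i\cap A^{\rm l}|)\big].$$
Fix $k$ and consider $\sum_{i,B}|\varphi-\varphi'|$. By Lemma A.1 and $H_A(\tau)\le r$, the arrival times $T_i\le\tau$ contribute at most $3rs\,2^ke^{-D/(3s)}$.

An arrival after $\tau$ contributes only if $|P_i\cap A|\le D+s\le2D$. At most $2D+1$ items satisfy this condition, and one of them can arrive after $\tau$ only if $N_A(\tau)\le2D$. If $\tau<\infty$, then $H_A(\tau)\ge38D$. By (P4), these arrivals contribute at most $(D+1)4^D(2D+1)e^{-17D}$.

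Summing both bounds over $k\le sb_1\le s^2$ gives $\|\varphi-\varphi'\|_1\le1/s$.

To estimate $\varphi'$, apply Lemma 4.1(a) with $Z=A$, $q=1/2$ and
$$\Psi(P)=2^{|B|}\,\mathbf 1[P\cap A^{\rm h}=B]\ \tilde g(|P\cap A^{\rm l}|).$$
Here $\tilde g$ approximates $N\mapsto2^Ng_k(N)$ uniformly within $\kappa$, by a rescaled form of Lemma 4.1(b). The indicator has weight $2^{|B|}$ by inclusion–exclusion. Hence $\Psi$ has weight $W\le C_\varepsilon$, even for $\kappa$ as small as $1/C_\varepsilon$.

Since $\sum_iu_i\le2$, the vector $2\,\mathbb EY$ is within $2^{|B|+1}\kappa$ of $\varphi'(\cdot,B,k)$ in $\ell_1$. By Cauchy–Schwarz, the average of $n'$ copies of $Y$ has expected $\ell_1$ error at most $W\sqrt{|A|/n'}$. Changing one copy changes this error by at most $2W/n'$, so the bounded differences inequality applies.

There are $C_\varepsilon$ pairs $(B,k)$. Thus $C_\varepsilon(|A|+\ell)$ queries give, with high probability, an estimate with
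$$\|\hat\varphi-\varphi\|_1\le2/s.\tag{4}$$

**The table.** For light $j$, put
$$f_j(k)=\sum_{B}\sum_{k'\le k}\varphi(j,B,k').$$
Define $\hat f_j(k)$ in the same way from $\hat\varphi$, clipped to $[0,1]$. Let $\pi_i(\cdot\,;x)$ be the product measure on subsets of $A^{\rm l}\setminus i$ with marginals $x$. We output
$$\hat\mu_i(P)=\sum_{k\le sb_1}\hat\varphi(i,P\cap A^{\rm h},k)\ \pi_i\big(P\cap A^{\rm l};\hat f(k)\big).$$
Let $\bar\mu_i$ be the same expression with $\varphi$ and $f$ in place of their estimates. We will use $\|\pi_i(\cdot\,;x)-\pi_i(\cdot\,;y)\|_1\le2\|x-y\|_{A^{\rm l}}$.

**The virtual count determines the light marginals.** Let $\tau_0=\sup\{t:H_A(t)\le b_2\}$, so that $\tau_0\le\tau$. We claim that, for $t\le\tau_0$,
$$\|f(k)-F(t)\|_{A^{\rm l}}\le\frac{\mathbb E|\tilde N(t)-k-1|+b_2^2}{s}.\tag{5}$$
The left side is at most
$$\sum_{j\in A^{\rm l}}\left(\int_t^\tau\mathbb P(\tilde N_j(u)\le k)\,dF_j(u)+\int_{-\infty}^t\Big[\mathbb P(\tilde N_j(u)>k)+\mathbb P(N_{A^{\rm h}}(u)>s)\Big]dF_j(u)\right).$$
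Up to time $\tau$, the measure $s\,dF_j$ is the law of the virtual arrival of $j$. After summing over $j$ and multiplying by $s$, the three terms are bounded as follows.

- The first is the expected number of virtual arrivals in $(t,\tau]$ with at most $k$ virtual predecessors. It is at most $\mathbb E(k+1-\tilde N(t))_+$.
- The second equals $\mathbb E(\tilde N(t)-k-1)_+$, by the same reasoning.
- The third is at most $b_2^2$, by Markov's inequality.

This proves (5).

Both $\tilde N(t)$ and $\tilde N_i(t)$ have variance at most $sb_2$, and the difference of their means lies in $[0,1]$. Averaging (5) over $k$ therefore gives
$$\sum_{k\le sb_1}\mathbb P(\tilde N_i(t)=k)\,\|f(k)-F(t)\|_{A^{\rm l}}\le\frac{\sqrt{2sb_2}+1+b_2^2}{s}=O(\alpha/b_2).\tag{6}$$

**The error of the table.** Let $\nu_i$ be the joint law of $(t,B,k)=(T_i,\ P_i\cap A^{\rm h},\ \tilde N_i(T_i))$. Conditionally on $t$, the variables $B$, $k$ and $P_i\cap A^{\rm l}$ are independent.

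Thus $\mu_i$ is obtained by drawing $(t,B,k)$ from $\nu_i$ and then drawing the light items from $\pi_i(\cdot\,;F(t))$. The measure $\bar\mu_i$ uses $\pi_i(\cdot\,;f(k))$ instead, and discards the draw if $t>\tau$ or $k>sb_1$. We compare the two on sets with $|P|\le b$, summing over $i$ and substituting $h=H_A(t)$.

- The region $k>sb_1$ contributes only to $\mu$. By (P4) and Markov's inequality, its contribution is at most
$$\int_0^\infty\min(1,e^{b+1-h/2})\,\frac h{b_1}\,dh=O(b^2/b_1)=O(\alpha).$$
- The region $t>\tau_0$ contributes at most $\int_{b_2}^\infty e^{b+1-h/2}dh=O(\alpha)$ to $\mu$. Its contribution to $\bar\mu$ is at most the total $\nu$-mass of $\{\tau_0<t\le\tau,\ |B|\le b,\ k\le sb_1\}$. Applying (P4) to both $|B|$ and $k$ bounds this mass by $\int_{b_2}^\infty e^{b+b_1+1-h/2}dh=O(\alpha)$.
- In the remaining region, (6) bounds the difference by $2H_A(\tau_0)\cdot O(\alpha/b_2)=O(\alpha)$.

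Finally, the entries of $\varphi$ with $|B|\le b$ sum to at most $b_2+1$, by the second bullet. By (4), replacing $\bar\mu$ with $\hat\mu$ adds error at most $2/s+(b_2+1)\cdot4/s=O(\alpha)$. ∎

### A.6 Proof of Theorem 4.5 and Corollary 4.6

**Query count.** By Lemma 4.3 and property 3 of Lemma 4.2,
$$\sum_p|A_p|\le2\sum_p|R_p|+3n\Lambda\le C_\varepsilon n\ell^3.$$
All tables together therefore cost $C_\varepsilon n\ell^6$ queries, and the total for the algorithm is $C_\varepsilon n\ell^7$.

From now on, assume that all procedures succeeded. The remaining argument holds for every menu, so no union bound over menus is needed.

**Few items of $A_p$ arrive by time $c_p^+$.** The interval $[c_{p-2}^-,c_{p+1}^+]$ consists of four zones and three gaps. By (P1) it is $(7\eta,4M)$-flat. With (1), this gives $V^{p+1}\preceq_{8\eta,5M}V^{p-2}$.

An item with $V_i^{p+1}>(1+20\eta)V_i^{p-2}$ contributes at least $10\eta V_i^{p+1}$ to the additive error in this relation. These items therefore have total $V^{p+1}$-mass at most $M/(2\eta)$. Flatness also gives $H_{R_{p-1}}(c_p^+)\le8M$, and we know that $H_{R_p}(c_p^+)\le3M$. Since $F(c_p^+)\le V^{p+1}$, we obtain $H_{A_p}(c_p^+)\le\alpha^{-6}$. By Markov's inequality,
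$$\mathbb P\big(N_{A_p}(c_p^+)>b\big)\le\alpha .$$

**Decomposing a choice distribution.** Fix a menu $S$ and write $\chi_p=\chi_{c_p}$. For $p\le p'$, define $x^{p,p'}\in\mathbb R^S$ by
$$x_i^{p,p'}=\mathbb E\big[\mathbf 1[P_i\cap S=\emptyset]\,\big(\chi_{p'}(P_i)-\chi_p(P_i)\big)\big].$$
These vectors telescope, and $x^{0,m}=\rho(\cdot|S)$. The random vector inside the expectation has $\ell_1$ norm at most 1.

Call $c_p$ *faithful* in a realization if $\chi_p(P_i)=1$ for all $i$ with $T_i\le c_p^-$, and $\chi_p(P_i)=0$ for all $i$ with $T_i>c_p^+$. Applying (P3) to $N_{R_p}(c_p^-)$ and $N_{R_p}(c_p^+)$ shows that this has probability at least $1-2\alpha^4$.

**Single steps.** Put $S'=S\setminus A_p$, and let $\hat\mu$ be the table of $A_p$. Set $\hat x_i^{p-1,p}=0$ for $i\in S'$. For $i\in S\cap A_p$, set
$$\hat x_i^{p-1,p}=G_{S'}(V^{p+1})\sum_{P\subseteq A_p\setminus S,\ |P|\le b}\hat\mu_i(P)\big(\chi_p(P)-\chi_{p-1}(P)\big).\tag{7}$$
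We claim that this estimates $x^{p-1,p}$ with $\ell_1$ error $O(\alpha)$.

On the coordinates in $S'$, the definition of $A_p$ and (1) give
$$F(c_p^+)\le V^{p+1}\preceq_{21\eta,\,2\alpha}F(c_{p-1}^-).$$
By (P2), both $G_{S'}(F(c_{p-1}^-))$ and $G_{S'}(F(c_p^+))$ are within $O(\alpha)$ of $G_{S'}(V^{p+1})$. Hence, with probability $1-O(\alpha)$, all of the following hold:

- both $c_{p-1}$ and $c_p$ are faithful;
- $N_{A_p}(c_p^+)\le b$;
- the first arrival of $S'$, if there is one, lies outside $(c_{p-1}^-,c_p^+]$.

On this event, $\chi_p(P_i)-\chi_{p-1}(P_i)$ vanishes unless $T_i\in(c_{p-1}^-,c_p^+]$. The random vector defining $x^{p-1,p}$ then coincides with the vector whose $i$-th coordinate is
$$\mathbf 1[N_{S'}(c_p^+)=0]\cdot\mathbf 1\big[i\in A_p,\ P_i\cap S\cap A_p=\emptyset,\ |P_i\cap A_p|\le b\big]\big(\chi_p(P_i)-\chi_{p-1}(P_i)\big).$$
This vector also has norm at most 1. Since $A_p$ contains both rulers, the first factor is independent of the rest. Taking expectations and applying Lemma 4.4 proves the claim.

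**Grouping steps into stretches.** There can be order $n$ steps, so we can afford the error of (7) on only a few of them. Let $g_p=G_S(V^p)$, which is nonincreasing from $g_0=1$ to $g_m=0$. Let $p^*$ be the first index with $g_{p^*}<\varepsilon$, and put $m'=\min(m,p^*+1)$.

We estimate $x^{m',m}$ by zero. If $m'<m$, then faithfulness, (1) and (P2) bound the error by
$$2\alpha^4+G_S(F(c_{p^*}^+))\le\varepsilon+3\alpha .$$

Put $\zeta=\varepsilon^3$. Divide the indices $0,\dots,p^*-1$ into at most $1/\zeta+1$ *runs*, according to the value of $\lfloor g_p/\zeta\rfloor$. Call $p$ *quiet* if $p-1$, $p$ and $p+1$ lie in one run and $g_{p-1}-g_{p+1}\le2\zeta^2$. These differences sum to at most $2\zeta$ within a run. Each run therefore has at most $1/\zeta+2$ indices that are not quiet.

In each run with at least two quiet indices, form a *stretch* from the first quiet index $p$ to the last quiet index $p'$, and set
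$$\hat x_i^{p,p'}=G_{S\setminus i}(V^p)\,\big(V_i^{p'}-V_i^p\big).\tag{8}$$
Only $O(\zeta^{-2})$ steps between $0$ and $m'$ lie outside the stretches. We use (7) for those steps. The prediction is the sum of all these vectors, projected in $\ell_1$ onto the probability simplex on $S$.

**The error of a stretch.** For indices $u<u'$ in one run,
$$\|V^{u'}-V^u\|_S\le\log\frac{g_u}{g_{u'}}\le\frac{g_u-g_{u'}}{\varepsilon},\qquad\|V^u\|_S\le\log\frac1\varepsilon .$$
For $t\in[c_u^+,c_{u'}^-]$, (1) gives $V^u\preceq_{\alpha,\alpha}F(t)\le V^{u'}$. Therefore
$$\|F(t)-V^u\|_S\le(g_u-g_{u'}+2\alpha)/\varepsilon .$$
Since $p$ and $p'$ are quiet and $\alpha\le\zeta^2$, we obtain two bounds:

- $\|F(t)-V^p\|_S=O(\zeta^2/\varepsilon)$ on the zone of $c_p$, and likewise with $p'$ in place of $p$;
- $\|F(t)-V^p\|_S=O(\zeta/\varepsilon)$ on all of $[c_p^-,c_{p'}^+]$.

By the first bound, an item of $S$ arrives in one of the two zones with probability $O(\zeta^2/\varepsilon)$. Together with faithfulness, this shows that $x^{p,p'}$ is within $O(\zeta^2/\varepsilon)$ of the vector with coordinates
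$$\int_{c_p^+}^{c_{p'}^-}G_{S\setminus i}(F(t))\,dF_i(t).$$
By the second bound, each integrand is within $O(\zeta/\varepsilon)$ of $G_{S\setminus i}(V^p)$, and the measures $dF_i$, $i\in S$, have total mass $O(\zeta/\varepsilon)$ on this interval. Replacing the integrands by these constants therefore costs $O(\zeta^2/\varepsilon^2)$. Replacing the increments of $F$ by those of $V$ costs $O(\zeta^2/\varepsilon)$. So (8) has $\ell_1$ error $O(\zeta^2/\varepsilon^2)$.

**Total error.** The projection at most doubles the error, so
$$\|\hat\rho(\cdot|S)-\rho(\cdot|S)\|_1=O\Big(\varepsilon+\frac\alpha{\zeta^2}+\frac1\zeta\cdot\frac{\zeta^2}{\varepsilon^2}\Big)=O(\varepsilon).$$

**Running time.** Sampling a menu and performing the associated updates take $C_\varepsilon\,\mathrm{poly}(n)$ operations. The sum in (7) depends on $P$ only through $|P|$, $|P\cap S|$, $|P\cap R_{p-1}|$ and $|P\cap R_p|$. Under each product measure in $\hat\mu_i$, dynamic programming computes the joint law of these four counts in polynomial time. This proves Theorem 4.5.

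For Corollary 4.6, let $S^*$ and $\hat S$ be the true and estimated top-$K$ sets. Since $\hat S$ maximizes the estimated total,
$$\sum_{i\in S^*}\rho(i|S)-\sum_{i\in\hat S}\rho(i|S)\le\sum_{i\in S^*\triangle\hat S}|\rho(i|S)-\hat\rho(i|S)|\le\varepsilon .$$
If $\hat S\ne S^*$, the left side is at least the gap between the $K$-th and $(K+1)$-th largest probabilities. ∎

### A.7 Proof of Theorem 5.1

**Construction.** In the null model, all arrival times are standard exponential, so every choice distribution is uniform. Put
$$D=\lceil(k+2)\log_2n\rceil,\qquad\omega=6kD,\qquad\gamma=\frac1{2^{k+1}\omega},\qquad\psi(t)=(te^{1-t})^D.$$
Let $\omega_j=2^{j-1}\omega$ for $j<k$, and let $\omega_k=\sum_{j<k}\omega_j$. A signed sum over a nonempty subset of these frequencies is a multiple of $\omega$. It vanishes only for $\pm(\omega_1+\dots+\omega_{k-1}-\omega_k)$.

In the planted model, choose $k$ distinct items uniformly at random. Give the $j$-th of them the survival function
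$$e^{-t}\big(1+v_j(t)\big),\qquad v_j(t)=\gamma\,\psi(t)\cos(\omega_jt),\qquad t\ge0.$$
Since $0\le\psi\le1$ and $|\psi'|\le eD$, we have $|v_j|+|v_j'|\le1/2$. Also $v_j(0)=0$. Hence $e^{-t}(1+v_j-v_j')$ is a probability density.

**Most menus are uninformative.** Index the functions $v$ by items, with $v=0$ for unplanted items. For a menu of size $h$,
$$\rho(i|S)=\int_0^\infty e^{-ht}(1+v_i-v_i')\prod_{j\in S\setminus i}(1+v_j)\,dt .$$
Expand the product and write the trigonometric functions as complex exponentials. The result is $1/h$ plus $O_k(1)$ terms. Each term is a coefficient of modulus at most 1 times an integral
$$e^{rD}\int_0^\infty t^Ne^{-(h+rD-\mathrm i\Omega)t}\,dt=\frac{e^{rD}N!}{(h+rD-\mathrm i\Omega)^{N+1}}.$$
Here $r\in[k]$ is the number of planted items involved, $N\in\{rD-1,rD\}$, and $\Omega$ is a signed sum of their frequencies.

If $h\ge\omega$ or $\Omega\ne0$, this expression has modulus at most $e^{rD}(kD/\omega)^{N+1}\le2^{-D}$. So the choice distribution is within $O_k(n2^{-D})=O_k(n^{-k-1})$ of uniform, unless $|S|<\omega$ and $S$ contains all the planted items.

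A fixed menu of size below $\omega$ contains all planted items with probability at most $(\omega/n)^k$. Couple the runs of the learner on the two models, with the null run independent of the planted items. If the learner makes at most $(n/\omega)^k/10$ queries, the two transcripts agree with probability at least $0.9-o(1)$.

**The models are far apart.** Let $S$ consist of the planted items and one other item $o$. Keeping the two terms with $\Omega=0$ gives
$$\rho(o|S)-\frac1{k+1}=2^{1-k}\gamma^k\int_0^\infty e^{-(k+1)t}\psi(t)^k\,dt+O_k(2^{-D}).$$
On $[1,1+D^{-1/2}]$ we have $\psi\ge e^{-1/2}$. The right side is therefore at least $c_k'(\log n)^{-k-1/2}$ for some $c_k'>0$, which exceeds $2\varepsilon$ for large $n$.

No predictor is $\varepsilon$-accurate for both models. A learner that succeeds on the null model with probability $2/3$ must then fail on some planted model with probability at least $2/3-0.1-o(1)>1/3$. ∎

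### A.8 Proof of Theorem 6.1

**Two distributions with equal moments.** Put $m=\lfloor(n-2)/2\rfloor$ and $d=\lfloor\sqrt m/14\rfloor$. No polynomial $p$ of degree at most $d$ approximates $(1-t)^m$ within $0.45$ on $[0,1]$. Such a polynomial would satisfy $p(0)\ge0.55$ and $p(3/m)\le0.5$, so $|p'|\ge m/60$ somewhere. Markov's inequality for polynomials gives $|p'|\le2d^2\cdot1.45<m/60$, a contradiction.

By duality, some signed measure of total variation 1 annihilates all polynomials of degree at most $d$ and integrates $(1-t)^m$ to more than $0.45$. It annihilates constants, so it equals $(\nu_1-\nu_0)/2$ for probability measures $\nu_0,\nu_1$ on $[0,1]$. These have the same first $d$ moments, and
$$\int(1-t)^m\,d\nu_1>0.9,\qquad\int(1-t)^m\,d\nu_0<0.1 .$$

**Construction.** Choose a uniform bit $\sigma$ and a uniform $m$-subset $O$ of $\{3,\dots,n\}$. Assign independent arrival times as follows.

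- Item 1 has law $\nu_\sigma$. Any atoms can be removed as in Section 2.
- Item 2 is uniform on $[-2,-1]$ with probability $1/3$, and uniform on $[2,3]$ otherwise.
- The items of $O$ are uniform on $[0,1]$.
- All other items, called *blockers*, are uniform on $[-3,-2]$.

On the menu $O\cup\{1,2\}$, item 2 has choice probability $1/3$, and each item of $O$ has probability at most $1/m$. Item 1 has probability above $0.6$ if $\sigma=1$ and below $1/15$ if $\sigma=0$. So the most popular item determines $\sigma$, and it leads by at least $1/4$ for large $n$.

**Indistinguishability.** If a menu contains a blocker, a uniformly random blocker on that menu wins. If it contains no blocker and at most $d$ items of $O$, then conditionally on $T_1=t$, each of its choice probabilities is a polynomial in $t$ of degree at most $d$. In both cases the choice distribution does not depend on $\sigma$. A learner restricted to menus of size at most $d$ therefore errs with probability at least $1/2$.

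A fixed menu with more than $d$ items from $\{3,\dots,n\}$ avoids all blockers with probability at most $2^{-d}$. Suppose a passive learner makes at most $2^d/50$ queries. With probability at least $0.98$, every one of its menus then falls under one of the two cases above. This event depends only on $O$ and the menus, and on it the learner's guess for $O\cup\{1,2\}$ is independent of $\sigma$.

The guess is therefore wrong with probability at least $0.49$. By averaging, this holds for some fixed $(O,\sigma)$. ∎
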